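# Certified Adversarial Robustness without Knowing the Attack Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense based on additive noise must fix its noise level before it sees the attack, and no level suits both weak and strong attacks. We show that this choice can be avoided when inputs arrive in a stream, even with no test labels and no bound on the attack. For a given level, let $e$ be its natural error, and let $c$ be the fraction of inputs that it misclassifies or on which the attack reaches half of its certified radius. For any $\varepsilon\in(0,1]$, our defense has error rate at most
$$(1+\varepsilon)\,c+\frac{(1+\varepsilon)^2}{2\varepsilon}\,e$$
for the best level in hindsight, up to terms that vanish over long windows. A suitable $\varepsilon$ gives $(2+\sqrt3)\,c$. The required window length is independent of the dimension and the number of classes. We prove that these coefficients and the half radius are optimal for defenses that know the classifiers and their natural errors. When the attacks share one unknown bound, a second defense keeps the full radius and loses a factor of 2 in error, which is also optimal. No classifier that treats inputs one at a time attains any constant factor.

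## 1 Introduction

Adding noise to the input of a classifier gives robustness certificates that scale to large models [1, 2, 3]. The noise level $\sigma$ controls a trade-off. Small values preserve accuracy but certify little, while large values withstand strong attacks at a cost in accuracy. Results are therefore often reported as an envelope, with the best $\sigma$ chosen separately for each attack size [3, 4]. A deployed defense cannot make that choice, because the attacker does not announce the size.

Li, Chen, Wang and Carin [2] raised this problem when discussing the choice of $\sigma$. They noted that the noise should ideally follow the strength of the attack, and judged this impractical because the strength is unknown. Their judgment is correct for a single input: a rare natural input and a heavily attacked common input can be the same point.

We show that the problem can be solved for a stream of inputs, because certificates can take the place of labels. Suppose two classifiers disagree on an observed input. Then either the attack reached the smaller of their certified radii, or they also disagree on the hidden natural input. The second event is limited by their natural errors, which are known in advance and which the attacker cannot influence. Our contributions are the following:

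- We give a label-free defense that competes with the best noise level in hindsight on every time window. Attack sizes may depend on the input, the time and the state of the defense. The result holds for any certified classifiers in any metric space.
- We determine exactly which guarantees of this form are possible.
- For attacks with a common unknown bound, we match the envelope up to the optimal factor of 2 in error, with no loss in radius.

## 2 Background and Related Work

Noise-based certificates were derived from differential privacy in [1], from Rényi divergence in [2], and from the Neyman–Pearson lemma in [3]. Accuracy and robustness can conflict for any single classifier [5, 6]. Recent experiments also find that a model trained for one attack size does poorly at others [7].

Several methods adapt to the individual input. They let the variance depend on it [8, 9], cascade several noise levels [10], or compose several noisy steps [11]. We compare with these methods in Section 7.

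Unlabeled test data have been used for robustness before. The learner of [12] handles arbitrary test points but may abstain. The transductive learner of [13] loses a factor of two in both error and radius, and is given the perturbation set. Unknown perturbation sets are studied in [14, 15], using attack oracles or abstention. Classifiers are combined without labels in [16], given bounds on their test errors. In our setting the attacker determines which such bounds hold. To our knowledge, no earlier defense provably adapts to unknown attack sizes from unlabeled inputs alone while predicting on every input.

Our proofs use several known ideas. Reasoning from an attacked input back to the natural one, at the cost of half the radius, appears in [13, 17]. Algorithm 1 is an approachability strategy [18], related to learning from pairwise comparisons by self-play [19]. Its update combines Prod [20] with fixed share [21]. Algorithm 2 follows Lepskii's principle [22], and its factor 2 parallels that of improper hypothesis selection [23].

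## 3 Preliminaries

### 3.1 Notation

Inputs lie in a metric space $(\mathcal X,\mathcal D)$, and there are $k$ classes. Natural examples $(x,y)$ follow a distribution $\mu$. We write $[m]=\{1,\dots,m\}$ and $s^-=\max(-s,0)$, and $\Phi$ is the standard normal distribution function. All maps and events are assumed measurable.

### 3.2 Certified Classifiers

**Definition 1.** A *certified classifier* is a pair $(g,R)$ of a classifier $g$ and a function $R:\mathcal X\to[0,\infty]$ such that $g(x)=g(z)$ whenever $\mathcal D(x,z)<R(z)$.

The main example is Gaussian smoothing. For a base classifier $f$ on $\mathbb R^d$, let $p_y(x)=P(f(x+N(0,\sigma^2I))=y)$ and $g(x)=\operatorname{argmax}_y p_y(x)$. Let $p_{(1)}\ge p_{(2)}$ be the two largest probabilities. The Rényi bound of [2] is a valid radius, as is
$$R(x)=\frac\sigma2\left(\Phi^{-1}(p_{(1)})-\Phi^{-1}(p_{(2)})\right)\ \ge\ \sigma\Phi^{-1}(p_{(1)})\tag{1}$$
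from [3]. Each function $\sigma\Phi^{-1}(p_y(\cdot))$ is 1-Lipschitz [4, Lemma 2], so (1) is 1-Lipschitz. We use (1) for Gaussian-smoothed classifiers.

We are given certified classifiers $(g_j,R_j)$, $j\in[m]$, called *levels*. They may use different noise and different base classifiers. An undefended model is a level with $R\equiv0$. Define
$$e_j=P(g_j(x)\ne y),\qquad \Delta_j=e_j-P(g_i(x)\neq y\text{ for all }i).$$
Thus $\Delta_j\le e_j$ counts only those natural errors of level $j$ that some other level avoids.

### 3.3 Adversarial Streams

In round $t$, a pair $(x_t,y_t)\sim\mu$ is drawn independently of the past. The attacker sees this pair, the past and the state of the defense, and chooses any $z_t\in\mathcal X$. The defense sees $z_t$ and predicts $\hat y_t$. It never sees $x_t$ or $y_t$. Let $M(I)$ be its number of mistakes in an interval $I$ of rounds.

**Definition 2.** Level $j$ *covers* round $t$ if $g_j(x_t)=y_t$ and either $z_t=x_t$ or $\mathcal D(x_t,z_t)<R_j(z_t)$. We write $C_j(I)$ for the number of rounds in $I$ that level $j$ does not cover.

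If $R_j$ is 1-Lipschitz, then level $j$ covers every round in which
$$g_j(x_t)=y_t\quad\text{and}\quad\mathcal D(x_t,z_t)<\tfrac12R_j(x_t).\tag{2}$$
So for attacks of size at most $r$, the mean of $C_j(I)/|I|$ is at most the usual certified error $P(g_j(x)\ne y\text{ or }R_j(x)\le 2r)$. The defense cannot observe $C_j(I)$.

## 4 Adaptive Robust Classifier

The defense keeps a weight for each level. A level gains weight when the prediction ignores its label even though little weight opposes it with a radius at least as large. It loses weight in proportion to its natural error.

> **Algorithm 1: Adaptive Robust Classifier**
>
> **Require:** levels $(g_j,R_j)$ with natural errors $e_j$; parameters $\varepsilon,\kappa\in(0,1]$; a window length $n$.
>
> Set $\beta=\frac{(1+\varepsilon)^2}{2\varepsilon}$, $h=(1+3\kappa)\beta$, $\eta=\frac{\kappa}{20\beta}$ and $v_1(j)=\frac1m$. In each round $t$:
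>
> 1. Compute the labels $\ell_j=g_j(z_t)$ and the radii $R_j(z_t)$.
> 2. Let $o_j$ be the sum of $v_t(i)$ over all $i$ with $\ell_i\ne\ell_j$ and $R_i(z_t)\ge R_j(z_t)$. For a distribution $w$ on labels, define
> $$S_j(w)=\max\{-\varepsilon,\ 1-w(\ell_j)-\beta o_j\}.$$
> 3. Choose $w_t$ to minimize $\sum_jv_t(j)S_j(w)$, and predict $\hat y_t\sim w_t$.
> 4. Set $G_t(j)=S_j(w_t)-h\left(e_j-\sum_iv_t(i)e_i\right)$ and
> $$v_{t+1}(j)=\frac n{n+1}\cdot\frac{v_t(j)(1+\eta G_t(j))}{\sum_iv_t(i)(1+\eta G_t(i))}+\frac1{(n+1)m}.$$

Step 3 is a small linear program. The analysis rests on two facts about the scores $S_j$. The first bounds the hidden loss by the observable score. Let $F_t(j)$ indicate that level $j$ does not cover round $t$, and put
$$W_t=\sum_iv_t(i)\,\mathbf 1\{g_i(x_t)\ne y_t\text{ and some level is correct at }x_t\}.$$

**Lemma 1.** *For every level $j$ and every distribution $w$,*
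$$1-w(y_t)\le S_j(w)+(1+\varepsilon)F_t(j)+\beta W_t,\qquad S_j(w)^-\le\varepsilon F_t(j)+\beta W_t.$$

Given the past, $W_t$ has mean $\sum_iv_t(i)\Delta_i$ whatever the attacker does. The second fact is that the weighted score can always be made nonpositive. This is what determines $\beta$.

**Lemma 2.** *For any probability vector $v_t$, any labels and any radii,*
$$\min_w\sum_jv_t(j)S_j(w)\le0.$$

Together they give our main theorem. All proofs are in the appendices.

**Theorem 3.** *Fix any attacker, any interval $I$ of at most $n$ rounds, and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$M(I)\le(1+15\kappa)\min_{j\in[m]}\left[(1+\varepsilon)\,C_j(I)+\frac{(1+\varepsilon)^2}{2\varepsilon}\,\Delta_j|I|\right]+\frac{80\beta}{\kappa}\log\frac{11mn}\delta.$$

The interval may start at any time, so the defense also recovers its accuracy after an attack ends. Since $C_j(I)$ includes the natural errors, the two terms can be merged. The levels can also be chosen to approximate all classifiers.

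**Corollary 4.** *Take $\varepsilon=1/\sqrt3$. With probability at least $1-2\delta$,*
$$M(I)\le\left(2+\sqrt3+O(\kappa)\right)\min_jC_j(I)+O\!\left(\kappa^{-1}\log(mn/\delta)\right).$$
*If $\mathcal X$ has a $\gamma$-net of $N$ points, there is a family of $m=k^N$ levels such that, for every classifier $g$,*
$$\min_j C_j(I)\le\#\{t\in I:\ g(x)\ne y_t\text{ for some }x\text{ with }\mathcal D(x,x_t)\le2\mathcal D(x_t,z_t)+2\gamma\}.$$

**Estimated Certificates.** Theorem 3 does not require Lipschitz radii, so Monte Carlo lower bounds may be used. Suppose each reported certificate is invalid with conditional probability at most $\alpha$, and count an invalid certificate as not covering. Then the theorem holds with $\Delta_j+\alpha$ in place of $\Delta_j$. Likewise, running the algorithm with upper bounds $\bar e_j\in[e_j,1]$ replaces $\Delta_j$ by $\Delta_j+\bar e_j-e_j$.

**Choice of $\varepsilon$.** Suppose the best level is expected to leave a fraction $c$ of rounds uncovered and to have $\Delta_j=\Delta>0$. Then $\varepsilon=\sqrt{\Delta/(2c+\Delta)}$ gives the rate
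$$c+\Delta+\sqrt{\Delta^2+2c\Delta}.$$
This is close to $c$ when the noise costs little natural accuracy.

## 5 Improved Radius for Bounded Attacks

The half radius in (2) can be avoided if all attacks obey a common unknown bound. Fix radii $r_1<\dots<r_m$. For each $j$, choose a classifier $g_j$ and a known number $u_j\le 1$ with
$$P\big(g_j(z)\ne y\text{ for some }z\text{ with }\mathcal D(x,z)\le r_j\big)\le u_j.$$
If $g_j$ uses the best noise level for $r_j$, then $1-u_j$ can be read from the envelope of certified accuracy. The $g_j$ may also be optimal robust classifiers.

The algorithm assumes that the attack is small until the stream refutes this.

> **Algorithm 2: Voting across Noise Levels**
>
> **Require:** pairs $(g_j,u_j)$; parameters $\kappa\in(0,\frac12]$ and $\delta\in(0,1)$.
>
> Set $i=1$ and all $v(j)=1$. In each round $t$:
>
> 1. Predict the plurality label among $g_j(z_t)$, $j\ge i$, with weights $v(j)$.
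> 2. For $j\ge i$, multiply $v(j)$ by $1+\kappa\left(\mathbf 1\{\hat y_t\ne g_j(z_t)\}-u_j\right)$.
> 3. If $\sum_{j\ge i}v(j)\ge m/\delta$, set $i\leftarrow\min(i+1,m)$ and reset all weights to 1.

**Theorem 5.** *Suppose every attack has size at most $r_J$, where $J$ is unknown. With probability at least $1-2\delta$, Algorithm 2 satisfies, for all $n$,*
$$M([1,n])\le(2+5\kappa)\,u_J\,n+\frac{3m}\kappa\log\frac{2m}\delta.$$

## 6 Optimality

An attack is *stationary* if it applies one randomized map independently to each pair $(x_t,y_t)$. For such an attack and $\lambda>0$, let
$$c_j^\lambda=P\big(g_j(x)\ne y\ \text{ or }\ \mathcal D(x,z)\ge\lambda R_j(x)\big).$$
The *error rate* of a defense is $\limsup_n\mathbb E M([1,n])/n$.

For $a,b\ge0$, we call $(a,b,\lambda)$ *achievable* if the following holds. For every finite family of Gaussian-smoothed classifiers and every vector $(e_j)$, some defense has error rate at most $\min_j(a\,c_j^\lambda+b\,e_j)$, for all $\mu$ with these natural errors and all stationary attacks.

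**Theorem 6.** *The triple $(a,b,\lambda)$ is achievable if and only if $\lambda\le\frac12$ and one of the following holds:*
$$1<a\le1+\tfrac1{\sqrt3}\ \text{ and }\ b\ge\frac{a^2}{2(a-1)},\qquad\text{or}\qquad a>1+\tfrac1{\sqrt3}\ \text{ and }\ a+b\ge2+\sqrt3.$$

So Algorithm 1 attains the whole optimal trade-off. Its main features persist even if the defense is given the entire natural distribution.

**Theorem 7.** *Fix $\lambda\in(0,1]$. The following hold for defenses that know $\mu$, already for one base classifier on the real line smoothed at two noise levels.*

1. *Suppose a defense applies a fixed randomized rule to the last $n$ inputs and guarantees error rate at most $A\min_jc_j^\lambda+\gamma$, with $A\ge1$. Then $\gamma\ge1/(30An)$.*
2. *No defense guarantees error rate at most $A\,u_J$ in the setting of Theorem 5, or at most $A\min_j c_j^\lambda$, with $A<2$.*
3. *For $0<\varepsilon\le\frac12$, a guarantee of $\min_j\big((1+\varepsilon)c_j^\lambda+b\,e_j\big)$ requires $b\ge1/(4\varepsilon)$.*

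Under stationary attacks, Algorithm 1 can be put in the form of part 1 by starting it at a uniformly random one of the last $n$ inputs. For fixed $\kappa$, the additive term in Corollary 4 is therefore optimal up to its logarithm.

## 7 Comparison to Input-Dependent Noise

The methods of [8, 9, 10, 11] treat each input separately, so they fall under Theorem 7(1) with $n=1$. In the example of Appendix E with a rare class of mass 1%, the best level has error 0 without attack and at most 1% under attack. Every single-input classifier either errs on at least half of the rare class without attack, or has error above 49% under attack. Algorithm 2 has error rates arbitrarily close to 0 and at most about 2%, respectively.

The natural single-input rule follows the level with the largest radius. By the proof of Lemma 1, it errs only when the best level fails to cover or when some level errs on the natural input. It can therefore pay for the natural errors of all levels, including the noisiest. Theorem 3 pays only for those of the level it competes with.

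Single-input methods can certify a radius for each final prediction. Our guarantees concern the number of errors over a window.

## 8 Conclusions

Certificates carry enough information to learn, without labels, how much noise an attack calls for. We determined the exact cost of doing so when the natural errors are known.

The analysis assumes that the natural inputs are i.i.d., and Algorithm 1 computes $m$ certificates per input. We have not evaluated the algorithms empirically. The lower bound on the coefficients in Theorem 6 uses many classes and levels, so better constants may exist when these are few. If $\mu$ is fully known, the best factor against arbitrary attacks lies between $2$ and $2+\sqrt3$, and we leave its value open.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If $F_t(j)=1$, both inequalities follow from $S_j(w)\ge-\varepsilon$.

Suppose instead that $j$ covers round $t$. Then $\ell_j=g_j(x_t)=y_t$. Let $i$ be a level counted in $o_j$. Either $z_t=x_t$ or $\mathcal D(x_t,z_t)<R_j(z_t)\le R_i(z_t)$. In both cases $g_i(x_t)=\ell_i\ne y_t$. Since level $j$ is correct at $x_t$, level $i$ is counted in $W_t$. Hence $o_j\le W_t$, and
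$$S_j(w)\ge1-w(y_t)-\beta W_t\ge-\beta W_t.$$
This gives both claims. ∎

**Proof of Lemma 2.** Write $a=1+\varepsilon$ and $v=v_t$. Since $S_j(w)+\varepsilon=\max\{0,\,a-w(\ell_j)-\beta o_j\}$,
$$\varepsilon+\sum_jv(j)S_j(w)=\max_{0\le q\le v}\ \sum_jq_j\big(a-w(\ell_j)-\beta o_j\big).$$
The sum on the right is affine in each of $q$ and $w$, and both range over polytopes. By the minimax theorem, it suffices to show that for each $q$ its minimum over $w$ is at most $\varepsilon$.

Let $s=\sum_jq_j\le1$, $s_y=\sum_{j:\ell_j=y}q_j$ and $s_*=\max_ys_y$. The minimum over $w$ equals $as-s_*-\beta\sum_jq_jo_j$.

If two levels have different labels, at least one is counted in the opposition $o$ of the other. As $q\le v$,
$$\sum_jq_jo_j\ge\sum_{\{i,j\}:\,\ell_i\ne\ell_j}q_iq_j=\frac{s^2-\sum_ys_y^2}2\ge\frac{s(s-s_*)}2.$$
The minimum is therefore at most $as-s_*-\beta s(s-s_*)/2$. This is affine in $s_*\in[0,s]$, so we check the endpoints. At $s_*=s$ it equals $\varepsilon s\le\varepsilon$. At $s_*=0$ it equals $as-\beta s^2/2\le a^2/(2\beta)=\varepsilon$. ∎

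## Appendix B: Proofs of Theorem 3 and Corollary 4

We use Ville's inequality: a nonnegative supermartingale started at $Z_0$ ever reaches $Z_0/\delta$ with probability at most $\delta$. It has the following standard consequence.

**Lemma 8.** *Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$, and let $\kappa\in(0,1]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all partial sums:*
$$\sum X_t\le(1+\kappa)\sum\bar X_t+\frac{\log(1/\delta)}\kappa,\qquad\sum\bar X_t\le(1+\kappa)\sum X_t+\frac{2\log(1/\delta)}\kappa.$$

*Proof.* For $x\in[0,1]$ we have $\exp(\kappa x)\le1+(\kappa+\kappa^2)x$ and $\exp(-\kappa x)\le1-(\kappa-\kappa^2/2)x$. Hence the exponentials of $\sum(\kappa X_t-(\kappa+\kappa^2)\bar X_t)$ and of $\sum((\kappa-\kappa^2/2)\bar X_t-\kappa X_t)$ are supermartingales. Apply Ville's inequality, and use $(1-\kappa/2)^{-1}\le1+\kappa\le2$. ∎

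**Proof of Theorem 3.** Put $\bar\Delta_t=\sum_iv_t(i)\Delta_i$. The numbers $e_i$ and $\Delta_i$ differ by a common constant, so
$$G_t(j)=S_j(w_t)-h\Delta_j+h\bar\Delta_t.\tag{3}$$
All sums over $t$ below range over $I$.

*Step 1: the weights.* We have $\beta\ge2$ and $|S_j|\le1$. Thus $|G_t(j)|\le1+4\beta\le5\beta$ and $|\eta G_t(j)|\le\kappa/4$.

By Lemma 2, $\sum_iv_t(i)G_t(i)\le0$. So the denominator in the update is at most 1, and
$$v_{t+1}(j)\ge\tfrac n{n+1}\,v_t(j)\,(1+\eta G_t(j)).$$
All weights lie in $[\frac1{(n+1)m},1]$, and $|I|\le n$. Taking logarithms and summing gives
$$\sum_t\log(1+\eta G_t(j))\le\Lambda:=1+\log((n+1)m).$$

Since $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$, and $|G|=G+2G^-$, we have
$$\log(1+\eta G)\ge\eta\left[(1-\tfrac\kappa4)G-\tfrac\kappa2G^-\right]\quad\text{whenever }|\eta G|\le\tfrac\kappa4.$$
As $1-\kappa/4\ge\frac12$, it follows that
$$\sum_tG_t(j)\le\frac{40\beta\Lambda}\kappa+\kappa\sum_tG_t(j)^-.\tag{4}$$

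*Step 2: the loss.* Lemma 1 and (3) give
$$1-w_t(y_t)\le G_t(j)+h\Delta_j-h\bar\Delta_t+(1+\varepsilon)F_t(j)+\beta W_t,$$
$$G_t(j)^-\le\varepsilon F_t(j)+\beta W_t+h\Delta_j.$$
Combining these with (4) shows that, on every sample path and for all $j$,
$$\sum_t(1-w_t(y_t))\le(1+\kappa)\big[(1+\varepsilon)C_j(I)+h\Delta_j|I|\big]+\frac{40\beta\Lambda}\kappa+\sum_t\big((1+\kappa)\beta W_t-h\bar\Delta_t\big).\tag{5}$$

*Step 3: concentration.* The weights $v_t$ are fixed before $(x_t,y_t)$ is drawn, so $W_t\in[0,1]$ has conditional mean $\bar\Delta_t$. Also $(1+\kappa)^2\beta\le h$. By Lemma 8, with probability at least $1-\delta/2$ the last sum in (5) is at most $2\beta\log(2/\delta)/\kappa$.

Given the past and $(x_t,y_t,z_t)$, a mistake has probability $1-w_t(y_t)$. By Lemma 8 again, with probability at least $1-\delta/2$,
$$M(I)\le(1+\kappa)\sum_t(1-w_t(y_t))+\frac{\log(2/\delta)}\kappa.$$

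Neither event depends on $j$, so we may take the minimum over $j$. The resulting multiplier is at most $(1+\kappa)^2(1+3\kappa)\le1+15\kappa$. The additive term is at most
$$\frac{80\beta\Lambda+(4\beta+1)\log(2/\delta)}\kappa\le\frac{80\beta}\kappa\log\frac{11mn}\delta.\qquad∎$$

The proof uses only three properties of the $\Delta_i$. They are nonnegative, they differ from the algorithm's inputs $e_i\in[0,1]$ by a common constant, and $\bar\Delta_t$ bounds the conditional mean of $W_t$. This proves the claims in Section 4 about estimated quantities, once levels with invalid certificates are also counted in $W_t$.

**Proof of Corollary 4.** Level $j$ does not cover a round in which $g_j(x_t)\ne y_t$. By Lemma 8 and a union bound, with probability at least $1-\delta$, all $j$ satisfy
$$\Delta_j|I|\le e_j|I|\le(1+\kappa)C_j(I)+2\kappa^{-1}\log(m/\delta).$$
Substitute this into Theorem 3. At $\varepsilon=1/\sqrt3$ we have $1+\varepsilon+\beta=2+\sqrt3$.

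For the second claim, take every labeling of the net and extend it by the nearest net point, with a fixed rule for ties. Let $R(z)$ be the distance from $z$ to the points with a different label. Given $g$, let $\tilde g$ be the level that agrees with $g$ on the net. Write $r=\mathcal D(x_t,z_t)$. If $g=y_t$ within distance $2r+2\gamma$ of $x_t$, then $\tilde g=y_t$ within distance $2r+\gamma$ of $x_t$. Its radius at $z_t$ is then at least $r+\gamma$, so it covers round $t$. ∎

## Appendix C: Proof of Theorem 5

Call the rounds between two resets a *phase*. The plurality label minimizes weighted disagreement, so
$$\sum_{j\ge i}v(j)\mathbf 1\{\hat y_t\ne g_j(z_t)\}\le\sum_{j\ge i}v(j)\mathbf 1\{y_t\ne g_j(z_t)\}.$$
When $i=J$, the right side has conditional mean at most $\sum_{j\ge i}v(j)u_j$. In that phase, $\sum_{j\ge i}v(j)$ is therefore a nonnegative supermartingale starting at no more than $m$. By Ville's inequality, the phase ends with probability at most $\delta$.

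Outside this event there are at most $m$ phases, and level $J$ takes part in all of them. Its weight is below $m/\delta$ before each update, so it never exceeds $2m/\delta$.

Let $D_t=\mathbf 1\{\hat y_t\ne g_J(z_t)\}$. Using $\log(1+s)\ge s-s^2$ and $(D_t-u_J)^2\le D_t+u_J$, we get, over any initial part of a phase,
$$\kappa\sum_t\big[(1-\kappa)D_t-(1+\kappa)u_J\big]\le\log(2m/\delta).$$
Summing over phases and using $\kappa\le\frac12$,
$$\sum_{t\le n}D_t\le(1+4\kappa)u_Jn+\frac{2m}\kappa\log\frac{2m}\delta.$$

By Lemma 8, with probability at least $1-\delta$, for all $n$ there are at most $(1+\kappa)u_Jn+\kappa^{-1}\log(1/\delta)$ rounds $t\le n$ with $g_J(z_t)\ne y_t$. Every mistake occurs in such a round or has $D_t=1$. Adding the two bounds proves the theorem. ∎

## Appendix D: Proof of Theorem 6

**Sufficiency.** Let $\varepsilon=\min(a-1,1/\sqrt3)$. Restart Algorithm 1 on epochs of lengths $n=2,4,8,\dots$, with $\kappa=n^{-1/2}$. By (2), level $j$ fails to cover a round with probability at most $c_j^{1/2}\le c_j^\lambda$.

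Apply Theorem 3 with $\delta=1/n$. On any initial part $I$ of an epoch,
$$\mathbb EM(I)\le|I|\big((1+\varepsilon)c_j^\lambda+\beta e_j\big)+O_\varepsilon\big(\sqrt n\log(mn)\big).$$
The error rate is thus at most $(1+\varepsilon)c_j^\lambda+\beta e_j$ for every $j$. This settles the first case. The second follows because $e_j\le c_j^\lambda$.

**Necessity of $\lambda\le\frac12$.** Suppose $\lambda>\frac12$. Take a small $s\in(0,1)$ and an integer $N>4/s^2$, and put $H=s+s^2$. On $\mathbb R^2$, let
$$g_1(\xi_1,\xi_2)=\operatorname{sign}(\xi_2-s\xi_1),\qquad g_2(\xi_1,\xi_2)=\operatorname{sign}(\xi_2+s\xi_1).$$
Gaussian smoothing leaves a linear classifier unchanged, and (1) is the distance to its boundary.

Let $\mu$ be uniform on the points $(-1+2i/N,\pm H)$, $0\le i\le N$, labeled by the sign of the second coordinate. Both levels are correct at all these points, with radius at least $s^2/\sqrt2>2/N$.

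The first attack sends $(-1,H)$ to $(-1,0)$ and $(1,-H)$ to $(1,0)$. It moves the other upper points left by $1/N$ and the other lower points right by $1/N$. At the two special points, the ratio of the attack size to $R_1$ is
$$\frac{H\sqrt{1+s^2}}{H+s},$$
which tends to $\frac12$ as $s\to0$. So $c_1^\lambda=e_1=0$ for small $s$. The second attack is the mirror image under $\xi_1\mapsto-\xi_1$, and has $c_2^\lambda=e_2=0$.

Both attacks produce the uniform distribution on the $2N$ midpoints and the two points $(\pm1,0)$. They give opposite labels to those two points. The two error rates of any defense therefore sum to at least $1/(N+1)$, whereas achievability requires both to be zero.

**Necessity of the bounds on $a$ and $b$.** Let $\lambda\le\frac12$. We show that
$$a(1-\theta)+b\,\theta^2/2\ge1\qquad\text{for all }\theta\in(0,\sqrt3-1].\tag{6}$$
This suffices. Small $\theta$ forces $a>1$. If $a\le1+1/\sqrt3$, the value $\theta=2(a-1)/a$ is allowed and gives $b\ge a^2/(2(a-1))$. At $\theta=\sqrt3-1$ we have $1-\theta=\theta^2/2=2-\sqrt3$, which gives $a+b\ge2+\sqrt3$.

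*The classifiers.* We use $m$ levels and $m$ labels on the real line. Fix $K>2+2/\lambda$. Choose distinct integer sites: $z_\pi$ for each permutation $\pi$ of $[m]$, and $U_j,V_j$ for each $j\in[m]$. We say that level $\pi(\rho)$ has *rank* $\rho$ at $z_\pi$. The base classifier $f_i$ is defined at $x$ according to the nearest site:

- Near $V_j$, every level outputs $j$.
- Near $U_j$, level $j$ outputs a label other than $j$, and all other levels output $j$.
- Near $z_\pi$, let $\rho(x)$ be the largest $\rho\in[m]$ with $|x-z_\pi|<K^{-\rho}$, or 1 if there is none. The level of rank $\rho'$ outputs $\pi(\min(\rho',\rho(x)))$.

Put $x_{\pi,\rho}=z_\pi+2K^{-\rho-1}$. At this point, exactly the levels of rank at least $\rho$ output $\pi(\rho)$. The level of rank $\rho$ is constant within distance $(K-2)K^{-\rho-1}$ of it.

If a base classifier is constant within distance $r$ of a point, then its label has probability at least $1-2\Phi(-r/\sigma)$ there. By (1), the radius is at least $r-o(1)$ as $\sigma\to0$. Hence smoothing with small enough noise preserves all labels at the finitely many points $U_j,V_j,x_{\pi,\rho}$, and gives
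$$|x_{\pi,\rho}-z_\pi|<\lambda R_{\pi(\rho)}(x_{\pi,\rho}).\tag{7}$$

*The scenarios.* Let
$$N=\lfloor\theta m\rfloor,\qquad c=1-\frac Nm,\qquad e=\frac{N(N-1)}{2m(m-1)}.$$
Then $e\le\theta^2/2\le1-\theta\le c$.

In scenario $j$, the true label is always $j$. Draw $\pi$ uniformly, and let $\rho$ be the rank of $j$. If $\rho\le N$, the natural input is $x_{\pi,\rho}$. Otherwise it is $U_j$ with probability $e/c$, and $V_j$ with the remaining probability. The observed input is $z_\pi$. This joint law specifies a natural distribution and a stationary attack.

A level $i\ne j$ errs on the natural input exactly when $\operatorname{rank}(i)<\operatorname{rank}(j)\le N$, which has probability $e$. Level $j$ errs exactly at $U_j$, which also has probability $e$. By (7), $c_j^\lambda\le c$.

All $m$ scenarios thus have the same classifiers, the same natural errors and the same law of observations. Their true labels are all different. So any defense has error rate at least $1-1/m$ in some scenario, and $ac+be\ge1-1/m$. Letting $m\to\infty$ proves (6). ∎

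## Appendix E: Proof of Theorem 7

We use common classes $1,\dots,k$ and a rare class $0$. For each $y\in[k]$, put mass $(1-\nu)/k$ with label $y$ at the *common site* $yL$. Put mass $\nu/k$ with label 0 at the *rare site* $yL+1$. The base classifier outputs 0 within distance $\frac12$ of a rare site. Elsewhere it outputs the label of the nearest common site.

Level 1 uses noise so small that it is correct at all sites with radius above $\frac14$. Level 2 uses $\sigma=\max(10,1/\lambda)$. For large $L$, it has $p_y\ge0.9$ at $yL$, so by (1) its radius there exceeds $\sigma$.

Thus $e_1=0$, and $c_1^\lambda=0$ without attack. Under any attack of size at most 1, we have $e_2\le c_2^\lambda\le\nu$. In the setting of Theorem 5 we may take $(r_1,u_1)=(\frac14,0)$ and $(r_2,u_2)=(1,\nu)$.

**Part 1.** Take $k=1$ and $\nu=1/(12An)$. Let $\theta$ be the probability that the rule predicts 0 after seeing $n-1$ common sites followed by the rare site.

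Suppose $\theta\le\frac12$. Without attack, the error rate is at least $\nu(1-\nu)^{n-1}/2\ge11\nu/24$. Hence $\gamma\ge1/(30An)$.

Suppose $\theta>\frac12$. Let the attacker ignore the input and show the rare site with probability $1/n$, and the common site otherwise. The pattern above has probability at least $1/(3n)$ and is independent of the true label. The error rate is at least $(1-\nu)/(6n)$. Hence
$$\gamma\ge\frac{11}{72n}-A\nu=\frac5{72n}\ge\frac1{30An}.$$

**Parts 2 and 3.** Fix $\tau\ge0$, put $q=\tau\nu$, and take $\nu>0$ small enough that $3\nu+q\le1$. Consider two attacks.

- Attack I moves each common input, with probability $q/(1-\nu)$, to a uniformly random rare site. It has $c_1^\lambda\le q$.
- Attack II moves each rare input to the adjacent common site. It also moves each common input to the adjacent rare site with probability $(\nu+q)/(1-\nu)$. Its size is at most 1.

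Both attacks put mass $(\nu+q)/k$ on each rare site and spread the rest evenly over the common sites. The observations therefore have the same law. Let $\theta_n$ be the probability of predicting 0 given that the current input is a rare site, averaged over the first $n$ rounds.

Under Attack I, the moved inputs have labels that are uniform on $[k]$ and independent of the observations. The average error is at least
$$\nu(1-\theta_n)+q(1-1/k).\tag{8}$$

Under Attack II, predicting 0 at a rare site is always wrong. The common sites carry mass $\nu$ with label 0 and mass $1-2\nu-q\ge\nu$ with their own labels, so they contribute error at least $\nu$. The average error is at least
$$\nu+\theta_n(\nu+q).\tag{9}$$

For part 2, take $\tau=0$. Attack I then does nothing, so either guarantee requires error rate zero. By (8), $\theta_n\to1$. By (9), the error rate under Attack II is at least $2\nu$, so $A\ge2$.

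For part 3, the guarantee under Attack I and (8) give $\liminf\theta_n\ge1-(\varepsilon+1/k)\tau$. The guarantee under Attack II and (9) then give
$$1+\varepsilon+b\ge1+\big(1-(\varepsilon+1/k)\tau\big)(1+\tau).$$
Take $\tau=1/(2\varepsilon)$ and let $k\to\infty$. This yields $b\ge\frac1{4\varepsilon}+\frac12-\varepsilon\ge\frac1{4\varepsilon}$. ∎
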